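\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\An}{\overline{\mathrm{Anc}}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\cum}{\mathrm{cum}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Identifiability for Linear DAGs with Dependent Latent Variables via Cumulant Ranks}
\author{Claude}
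\date{Autonomous unpublished manuscript}

\begin{abstract}
Cai, Gao, and Hara studied linear non-Gaussian acyclic models in which both the latent variables and their observed children may be joined by edges. Their main theorem identifies the latent DAG, the latent parent of each observed variable, and the ancestral relationships among the observed variables.

We give a short proof by linear algebra. The rank of one slice of the fifth-order cumulant tensor counts the ancestors of an observed variable, latent ones included. Such counts determine the clusters and all ancestral relationships, and one linear system per latent variable determines its parents. Any single order of at least five can be used, and no genericity assumption is needed. Separately, we prove the original algorithm correct after a necessary change to the order in which it visits the clusters.
\end{abstract}

\end{frontmatter}

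\section{Introduction}
\label{sec:intro}
The causal directed acyclic graph (DAG) of a linear model with independent non-Gaussian disturbances is identifiable when every variable is observed \cite{Shimizu2006}. The model with latent variables, LvLiNGAM \cite{Hoyer2008}, is harder because the disturbances outnumber the observed variables.

One line of work starts from the uniqueness theorem of overcomplete independent component analysis (ICA) \cite{Eriksson2004}, which determines the columns of the mixing matrix up to order and scale. Salehkaleybar et al.~\cite{Salehkaleybar2020} read the ancestral relationships among observed variables from the zero pattern of that matrix. Adams et al.~\cite{Adams2021}, Yang et al.~\cite{Yang2024}, and Dai et al.~\cite{Dai2026} studied how much of the latent structure it determines. The uniqueness theorem is analytic, and it gives no finite procedure for finding the matrix.

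A second line of work computes with higher-order cumulants \cite{Cai2023}. Schkoda et al.~\cite{Schkoda2024} and Chen et al.~\cite{Chen2025} orient a confounded pair by the ranks of matrices of bivariate cumulants. Cai and Hara \cite{CaiHara2026} use such ranks to find the sparsest DAG when the latent variables are independent. The order of the cumulants in these rank tests grows with the number of confounders.

Methods for causally related latent variables usually ask for pure children, that is, observed children with no edge to or from another observed variable \cite{Silva2006,Cai2019,Xie2020}; Li et al.~\cite{Li2025} work with a weaker kind of surrogate. Cai, Gao, and Hara \cite{CGH} allow arbitrary acyclic edges among the observed children of a latent variable. Their main result \cite[Theorem~3.21]{CGH} states that a cumulant-based algorithm identifies the edges among the latent variables, the edges from latent to observed variables, and the ancestral relationships among the observed variables. The proof removes latent sources one at a time. It passes through eighteen intermediate results, many of which hold generically, and it relies on Triad constraints \cite{Cai2019}, the Darmois--Skitovich theorem, and three results of \cite{Schkoda2024}. We know of no other proof in the literature.

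\subsection{Contributions}
Our proof replaces the recursion by a count of ancestors. It recovers neither the mixing matrix nor the confounders of any pair, and the only fact about cumulants that it uses is the expansion \eqref{eq:cum} below. The contributions are these.
\begin{enumerate}[itemsep=0pt]
\item A rank formula for the number of ancestors of one or two observed variables (Theorem~\ref{thm:count}).
\item A constructive proof that everything identified in \cite[Theorem~3.21]{CGH} is determined by the cumulants of a single order $k\ge5$, with no exceptional parameter values (Theorem~\ref{thm:main}).
\item Since that theorem is phrased in terms of a particular algorithm, an independent short proof for that algorithm (Theorem~\ref{thm:CGH}). We keep its tests and change its control flow, which as printed can miss an edge (Example~\ref{ex:split}).
\end{enumerate}

Three ingredients are borrowed. Factoring a flattened tensor through the Kronecker squares of its components is standard in ICA and tensor decomposition \cite{DeLathauwer2007,Bhaskara2014,WangSeigal2026}. There the linear independence of the squares is usually assumed or shown generically; here it follows from the graph. Comparing the sets of disturbances in two variables is the idea of \cite[Lemma~5]{Salehkaleybar2020}. Our linear system extends the cumulant ratio of Geary \cite{Geary1942}, which also appears in \cite{Cai2023,CGH}.

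Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} develops the method and states the main theorem, which is proved in full in Appendix~\ref{app:main}. Section~\ref{sec:CGH} and Appendix~\ref{app:CGH} treat the algorithm of \cite{CGH} and are not needed for the main theorem. Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}
\label{sec:prelim}
\subsection{LvLiNGAM}
The observed variables $\bm X=(X_1,\dots,X_p)^\top$ and the latent variables $\bm L=(L_1,\dots,L_q)^\top$ satisfy
\begin{equation}
\label{eq:model}
\bm L=\bm A\bm L+\bm\epsilon,\qquad
\bm X=\bm\Lambda\bm L+\bm B\bm X+\bm e .
\end{equation}
The nonzero entries of $\bm A=(a_{ih})$, $\bm\Lambda=(\lambda_{ih})$, and $\bm B$ are the edges of a DAG $\mathcal G$ on $\bm V=\bm L\cup\bm X$. The components of $\bm\epsilon$ and $\bm e$ are independent and non-Gaussian, and $u_V$ denotes the one that belongs to $V\in\bm V$. We write $\Pa(V)$ and $\Anc(V)$ for the parents and the ancestors of $V$, and put $\An(V)=\Anc(V)\cup\{V\}$. The observed children of a latent variable form its \emph{cluster}.

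The assumptions are those of \cite{CGH}.
\begin{enumerate}[label=\textbf{A\arabic*.},itemsep=0pt,leftmargin=3em]
\item Every $X_i$ has exactly one latent parent, denoted by $L_{\pi(i)}$.
\item Every latent variable has an observed child and at least one further child.
\item No edge joins observed variables of different clusters.
\item The distribution of $\bm V$ is faithful to $\mathcal G$.
\item The disturbances have nonvanishing higher-order cumulants.
\end{enumerate}
By A1 and A3, the observed ancestors of $X_j$ lie in its own cluster, and
\begin{equation}
\label{eq:latanc}
\An(X_j)\cap\bm L=\An(L_{\pi(j)}).
\end{equation}

Solving \eqref{eq:model} expresses each $W\in\bm V$ as $\sum_V\alpha_{WV}u_V$, where $\alpha_{WV}$ is the total effect of $V$ on $W$ and $\alpha_{WW}=1$. We use A4 only through its usual consequence
\begin{equation}
\label{eq:faith}
\alpha_{WV}\neq0\quad\Longleftrightarrow\quad V\in\An(W).
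\end{equation}
Indeed, if $V\in\Anc(W)$ and $\alpha_{WV}=0$, then $u_V$ is independent of $(W,\Pa(V))$. Hence $V\indep W\mid\Pa(V)$, although $\Pa(V)$ blocks no directed path from $V$ to $W$.

We abbreviate $m_{iV}=\alpha_{X_iV}$ and $\bm m_V=(m_{1V},\dots,m_{pV})^\top$. The vectors $\bm m_V$ are the columns of the mixing matrix
\begin{equation}
\label{eq:mixing}
\bm M=(\bm I-\bm B)^{-1}\bigl[\bm\Lambda(\bm I-\bm A)^{-1},\ \bm I\bigr].
\end{equation}

\subsection{Cumulants}
Joint cumulants are multilinear, and they vanish when their arguments split into two independent groups \cite{Brillinger}. For linear forms $Y_t=\sum_Vy_{tV}u_V$, this gives
\begin{equation}
\label{eq:cum}
\cum(Y_1,\dots,Y_k)=\sum_{V\in\bm V}y_{1V}\cdots y_{kV}\,\cum^{(k)}(u_V).
\end{equation}
We write $c_{i_1,\dots,i_k}=\cum(X_{i_1},\dots,X_{i_k})$. As in \cite{CGH}, identification refers to population quantities, and the latent variables are determined only up to labels and scale.

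In \cite{CGH}, A5 is used at orders three, four, and six, and the rank tests call for further orders as the number of confounders grows. We need it at one order. Throughout Section~\ref{sec:method}, we fix $k\ge5$ such that
\[
\kappa_V:=\cum^{(k)}(u_V)\neq0\qquad\text{for all }V\in\bm V .
\]

\section{Proposed Method}
\label{sec:method}
Stage I computes a matrix of integers from ranks. Stage II reads the clusters and the ancestral relationships from that matrix. Stage III solves for $\bm A$. Assumptions A1--A5 are in force throughout.

\subsection{Stage I: Counting Ancestors}
The $p+q$ columns of $\bm M$ lie in $\mathbb R^p$ and are therefore linearly dependent. Squaring them removes the dependence.

\begin{lemma}
\label{lem:squares}
The vectors $\bm m_V\otimes\bm m_V$, $V\in\bm V$, are linearly independent.
\end{lemma}

\begin{definition}
For $1\le i\le p$, let $\bm T_i$ be the $p^2\times p^2$ matrix whose entry in row $(j_1,j_2)$ and column $(j_3,j_4)$ is $c_{j_1,j_2,j_3,j_4,i,\dots,i}$, with $i$ repeated $k-4$ times. Put
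\[
d_{ij}=\rank\,[\bm T_i,\bm T_j]-\rank\bm T_j .
\]
\end{definition}

The index $i$ deletes from \eqref{eq:cum} the disturbances that do not reach $X_i$. The other four indices keep the surviving terms linearly independent.

\begin{theorem}
\label{thm:count}
The vectors $\bm m_V\otimes\bm m_V$ with $V\in\An(X_i)$ form a basis of the column space of $\bm T_i$. Consequently,
\[
\rank\bm T_i=|\An(X_i)|,\qquad d_{ij}=|\An(X_i)\setminus\An(X_j)| .
\]
\end{theorem}

\subsection{Stage II: Identifying Clusters and Ancestral Relationships}
Call an observed variable a \emph{root} if it has no observed ancestor. Every cluster contains a root, and every observed variable that is not a root descends from a root of its own cluster.

\begin{theorem}
\label{thm:read}
Let $i\neq j$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $X_i\in\Anc(X_j)$ if and only if $d_{ij}=0$.
\item If $X_i$ is a root, then $L_{\pi(i)}\in\An(L_{\pi(j)})$ if and only if $d_{ij}\le1$.
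\end{enumerate}
In particular, two roots $X_i$ and $X_j$ lie in the same cluster if and only if $d_{ij}\le1$ and $d_{ji}\le1$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.7]
\node[draw,rectangle] (L1) at (0,2.5) {$L_1$};
\node[draw,rectangle] (L2) at (0,0) {$L_2$};
\node[draw,rectangle] (L3) at (3,2.5) {$L_3$};
\node[draw,rectangle] (L4) at (3,0) {$L_4$};
\node[draw,circle] (X1) at (-2.5,2.5) {$X_1$};
\node[draw,circle] (X2) at (-2.5,0) {$X_2$};
\node[draw,circle] (X3) at (5.3,3.8) {$X_3$};
\node[draw,circle] (X5) at (7.6,2.5) {$X_5$};
\node[draw,circle] (X4) at (5.3,-1.3) {$X_4$};
\node[draw,circle] (X6) at (7.6,0) {$X_6$};
\foreach \s/\t in {L1/L3,L1/L4,L2/L3,L2/L4,L3/L4,L1/X1,L2/X2,L3/X3,L3/X5,X3/X5,L4/X4,L4/X6}
  \draw[thick,->] (\s) -- (\t);
\end{tikzpicture}
\caption{A DAG that satisfies A1--A3 and has two latent sources.}
\label{fig:example}
\end{figure}

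\begin{example}
\label{ex:d}
For the DAG in Figure~\ref{fig:example},
\[
(d_{ij})=\begin{bmatrix}
0&2&1&1&1&1\\
2&0&1&1&1&1\\
3&3&0&1&0&1\\
4&4&2&0&2&1\\
4&4&1&2&0&2\\
4&4&2&1&2&0
\end{bmatrix}.
\]
The only zero off the diagonal is $d_{35}$. Thus $X_3\in\Anc(X_5)$, and every variable except $X_5$ is a root. Since $d_{46}=d_{64}=1$, the clusters are $\{X_1\}$, $\{X_2\}$, $\{X_3,X_5\}$, and $\{X_4,X_6\}$. The ones in the upper left $4\times4$ block give the ancestral relationships among $L_1,\dots,L_4$.
\end{example}

\subsection{Stage III: Identifying the Edges among Latent Variables}
Choose a root in each cluster. After renumbering $\bm X$ and rescaling $\bm L$, which affects none of the assumptions, the chosen roots are
\begin{equation}
\label{eq:roots}
X_h=L_h+e_h,\qquad h=1,\dots,q .
\end{equation}
Stage II has determined the sets $\mathcal P_i=\{h: L_h\in\Anc(L_i)\}$, and $a_{ih}=0$ for $h\notin\mathcal P_i$.

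\begin{theorem}
\label{thm:edges}
For each $i\le q$, the linear system
\begin{equation}
\label{eq:system}
\sum_{h\in\mathcal P_i}c_{h,i,j,\dots,j}\,x_h=c_{i,i,j,\dots,j},\qquad j\in\mathcal P_i,
\end{equation}
in which $j$ is repeated $k-2$ times, has the unique solution $x_h=a_{ih}$.
\end{theorem}

\begin{example}
In Figure~\ref{fig:example}, take $i=3$ and $k=5$. The system is diagonal because $X_1\indep X_2$, and it gives $a_{3j}=c_{3,3,j,j,j}/c_{3,j,j,j,j}$ for $j=1,2$.
\end{example}

\subsection{Summary}
Algorithm~\ref{alg:main} collects the three stages. It computes $p(p+1)/2$ ranks and solves at most $q$ linear systems, so it takes polynomially many arithmetic operations.

\begin{theorem}
\label{thm:main}
Let the model \eqref{eq:model} satisfy A1--A5. From the $k$-th order cumulants of $\bm X$, Algorithm~\ref{alg:main} recovers the number of latent variables, the edges among $\bm L$, the edges from $\bm L$ to $\bm X$, and the ancestral relationships among $\bm X$. It also recovers the matrix $\bm A$ in the scale \eqref{eq:roots}.
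\end{theorem}

\begin{algorithm}[H]
\caption{Identification by counting ancestors}
\label{alg:main}
\footnotesize
\begin{algorithmic}[1]
\Require The $k$-th order cumulants of $\bm X$
\Ensure The ancestral relationships among $\bm X$, the clusters, and $\bm A$
\State Compute $d_{ij}$ for all $i\neq j$
\State Declare $X_i\in\Anc(X_j)$ when $d_{ij}=0$, and find the roots
\State Group two roots $X_i$ and $X_j$ together when $\max(d_{ij},d_{ji})\le1$
\State Add every other variable to the group of a root that is its ancestor
\State Give each group one latent parent, and renumber one root per group as $X_1,\dots,X_q$
\For{$i=1,\dots,q$}
\State $\mathcal P_i\gets\{h\le q: h\neq i,\ d_{hi}\le1\}$
\State Solve \eqref{eq:system} for $(a_{ih})_{h\in\mathcal P_i}$, and set the other $a_{ih}$ to zero
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The order in A5 may vary with the disturbance. Suppose that moments up to order $K$ exist and that each $u_V$ has a nonzero cumulant of some order in $\{5,\dots,K\}$. Place the matrices $\bm T_i$ of these orders side by side, and impose \eqref{eq:system} at all of them. Column spaces add, so Theorem~\ref{thm:count} still holds. In the proof of Theorem~\ref{thm:edges}, take the $j$-th equation at an order where the cumulant of $\epsilon_j$ is nonzero.
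\end{remark}

\section{The Algorithm of Cai, Gao, and Hara}
\label{sec:CGH}
The algorithm of \cite{CGH} works with pairs of linear forms $Y=\sum_Vy_Vu_V$ and $Z=\sum_Vz_Vu_V$. Its tests can be stated in the following terms.

\begin{definition}
The \emph{slope} of a nonzero term $y_Vu_V$ of $Y$ in the pair $(Y,Z)$ is $z_V/y_V$. For each slope $s$ that occurs, let $Y^{[s]}$ be the sum of the terms with that slope. We call $Y^{[s]}$ a \emph{shared part} of $(Y,Z)$ if $s\neq0$. The \emph{weight} of a sum of terms is its third cumulant.
\end{definition}

In the language of \cite{CGH}, the shared parts are the confounders in the canonical model over $Y$ and $Z$, together with the disturbance of $Y$ when $Y$ is an ancestor of $Z$. Any fixed order above three could replace the third. The slopes and weights are computed by the pairwise subroutine of \cite{Schkoda2024}, which Appendix~\ref{app:sub} recalls. Put
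\[
\rho(Y,Z)=\cum(Y,Y,Z,Z)/\cum(Y,Z,Z,Z)
\]
if $Y$ and $Z$ are dependent, and $\rho(Y,Z)=0$ otherwise. The algorithm has three steps.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=4.2em]
\item Declare $X_i\in\Anc(X_j)$ if $(X_i,X_j)$ has fewer slopes than $(X_j,X_i)$. Link $X_i$ and $X_j$ if one is an ancestor of the other, or if they are dependent and satisfy the Triad constraint
\[
X_i-\frac{\mathrm{Cov}(X_i,X_l)}{\mathrm{Cov}(X_j,X_l)}X_j\ \indep\ X_l\qquad\text{for all }l\neq i,j .
\]
Call the connected components \emph{blocks}. In each block choose a root $X_i$ as its representative and, if possible, a second member $X_{i'}$.

\item Start with an empty list $\mathcal Y$, and repeat the following while blocks remain. For each remaining representative, put $Y_i=X_i-\sum_{Y\in\mathcal Y}\rho(X_i,Y)Y$. Its block \emph{passes} if there is a number $w$ such that
\begin{enumerate}[label=(\alph*),itemsep=0pt]
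\item for every other remaining representative $X_j$ that depends on $Y_i$, the pair $(Y_i,X_j)$ has exactly one shared part, and its weight is $w$;
\item if $X_{i'}$ exists, some shared part of $(Y_i,X_{i'})$ has weight $w$.
\end{enumerate}
Choose a passing block, with representative $X_i$. Merge into it the passing blocks whose representatives depend on $Y_i$. Output the result as a cluster, remove it, and append $Y_i$ to $\mathcal Y$. Record its latent parent as an ancestor of every remaining block whose representative depends on $Y_i$.

\item Number the clusters, their chosen representatives, and the entries of $\mathcal Y$ in the order of removal. For each $i$ and for $h=i-1,\dots,1$, put
\[
\hat a_{ih}=\rho\Bigl(X_i-\sum_{h<g<i}\hat a_{ig}X_g,\ Y_h\Bigr)
\]
if $L_h$ was recorded as an ancestor of the block of $X_i$, and $\hat a_{ih}=0$ otherwise.
\end{enumerate}

These are the tests of Algorithm~1, Corollaries~3.6 and~3.17, and Theorem~3.19 of \cite{CGH}. As there, they are valid \emph{generically}, that is, outside a Lebesgue null set of edge coefficients and disturbance cumulants.

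\begin{theorem}
\label{thm:CGH}
Under A1--A5, Steps 1--3 generically return the ancestral relationships among $\bm X$, the clusters, and the matrix $\bm A$ in the scale \eqref{eq:roots}.
\end{theorem}

Step 2 keeps all remaining blocks in one loop. The pseudocode in \cite[Algorithms~2--4]{CGH} instead treats each maximal set of mutually dependent variables separately and then recurses on subsets. Those sets can overlap, and the separation can lose an edge.

\begin{example}
\label{ex:split}
In Figure~\ref{fig:example}, the blocks are generically the four clusters. The maximal mutually dependent sets are $\bm X\setminus\{X_2\}$ and $\bm X\setminus\{X_1\}$. Within the first set, only $\{X_1\}$ passes. After its removal, $(Y_3,X_4)$ has two shared parts, which are multiples of $\epsilon_2$ and $\epsilon_3$ with slopes $a_{43}+a_{42}/a_{32}$ and $a_{43}$. The pair $(Y_4,X_3)$ also has two, so no block passes and the search stops. The second set behaves in the same way. Hence $L_3$ is never recorded as an ancestor of $L_4$, and the edge $L_3\to L_4$ is missed. Reading the sets as connected components does not help: then $\{X_1\}$ and $\{X_2\}$ both pass in the first round, and \cite[Algorithm~2]{CGH} merges them.
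\end{example}

\section{Conclusion}
\label{sec:conclusion}
The identifiability theorem of \cite{CGH} rests on one algebraic fact: when every latent variable has an observed child and a second child, the squared columns of the mixing matrix are linearly independent. Ranks of cumulant matrices then count ancestors, at an order that does not depend on the size of the graph.

Our results concern population cumulants. Algorithm~\ref{alg:main} uses joint cumulants of up to five variables, and we make no claim about its accuracy in finite samples. Theorems~\ref{thm:count} and~\ref{thm:read}(i) do not use A3, so they may be useful for models with edges between clusters.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs of the Results in Section~\ref{sec:method}}
\label{app:main}

\subsection{The proof of Lemma~\ref{lem:squares}}
\begin{proof}
Suppose that $\sum_V\theta_V\bm m_V\bm m_V^\top=\bm0$. Multiply by $\bm I-\bm B$ on the left and by its transpose on the right. By \eqref{eq:mixing},
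\begin{equation}
\label{eq:relation}
\sum_{h=1}^q\theta_{L_h}\bm g_h\bm g_h^\top+\diag(\theta_{X_1},\dots,\theta_{X_p})=\bm0,
\end{equation}
where $\bm g_h$ is column $h$ of $\bm\Lambda(\bm I-\bm A)^{-1}$. By A1, its entry $g_{ih}$ is $\lambda_{i\pi(i)}$ times the total effect of $L_h$ on $L_{\pi(i)}$. So, by \eqref{eq:faith}, $g_{ih}\neq0$ exactly when $L_h\in\An(L_{\pi(i)})$.

Suppose that some $\theta_{L_h}$ is nonzero, and take the first such $L_h$ in a causal order. By A2, it has an observed child $X_i$ and a further child. Let $X_j$ be that further child if it is observed, and an observed child of it otherwise. Then $j\neq i$ and $g_{ih}g_{jh}\neq0$. Only members of $\An(L_h)$ contribute to the $(i,j)$ entry of \eqref{eq:relation}, and $\theta$ vanishes on $\Anc(L_h)$. That entry is therefore $\theta_{L_h}g_{ih}g_{jh}\neq0$, a contradiction. Hence every $\theta_{L_h}$ is zero, and \eqref{eq:relation} shows that every $\theta_{X_i}$ is zero.
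\end{proof}

\subsection{The proof of Theorem~\ref{thm:count}}
\begin{proof}
Let $\bm S$ be the matrix with columns $\bm m_V\otimes\bm m_V$. By \eqref{eq:cum},
\[
\bm T_i=\bm S\bm D_i\bm S^\top,\qquad \bm D_i=\diag\bigl(\kappa_V\,m_{iV}^{k-4}\bigr)_{V\in\bm V}.
\]
By Lemma~\ref{lem:squares}, $\bm S^\top$ is surjective, so $\bm T_i$ and $\bm S\bm D_i$ have the same column space. Since $k\ge5$ and $\kappa_V\neq0$, \eqref{eq:faith} shows that the diagonal of $\bm D_i$ is nonzero exactly on $\An(X_i)$. This gives the stated basis. By Lemma~\ref{lem:squares} again, $\rank\,[\bm T_i,\bm T_j]=|\An(X_i)\cup\An(X_j)|$, and we subtract $\rank\bm T_j=|\An(X_j)|$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:read}}
\begin{proof}
(i) We have $d_{ij}=0$ if and only if $\An(X_i)\subseteq\An(X_j)$, that is, if and only if $X_i\in\An(X_j)$.

(ii) For a root, $\An(X_i)=\{X_i\}\cup\An(L_{\pi(i)})$. If $L_{\pi(i)}\in\An(X_j)$, then only $X_i$ can be missing from $\An(X_j)$, and $d_{ij}\le1$. Otherwise both $L_{\pi(i)}$ and its child $X_i$ are missing, and $d_{ij}\ge2$. Now apply \eqref{eq:latanc}.

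The last assertion follows from (ii) and acyclicity.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:edges}}
\begin{proof}
The $j$-th equation of \eqref{eq:system} says that $\cum(R,X_i,X_j,\dots,X_j)=0$, where
\[
R=X_i-\sum_{h\in\mathcal P_i}x_hX_h
=\sum_{h\in\mathcal P_i}(a_{ih}-x_h)L_h+\epsilon_i+e_i-\sum_{h\in\mathcal P_i}x_he_h .
\]
The set $\Anc(L_i)$ contains the ancestors of its members. Hence
\[
\sum_{h\in\mathcal P_i}(a_{ih}-x_h)L_h=\sum_{h\in\mathcal P_i}y_h\epsilon_h ,
\]
where, in a causal order, $(y_h)$ is the image of $(a_{ih}-x_h)$ under a unit triangular matrix. For $j\in\mathcal P_i$, the disturbances common to $X_i$ and $X_j$ are those of $\An(L_j)$. By \eqref{eq:cum}, the system becomes
\[
\sum_{h:\,L_h\in\An(L_j)}\kappa_{L_h}\,m_{iL_h}\,m_{jL_h}^{k-2}\;y_h=0,\qquad j\in\mathcal P_i .
\]
This system is triangular, with diagonal entries $\kappa_{L_j}m_{iL_j}\neq0$. It holds if and only if all $y_h$ vanish, that is, if and only if $x_h=a_{ih}$ for all $h\in\mathcal P_i$.
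\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}
\begin{proof}
By Theorem~\ref{thm:read}, line 2 finds the ancestral relationships among $\bm X$, and lines 3 and 4 find the clusters. By A1 and A2, the clusters correspond bijectively to the latent variables, so line 5 gives $q$ and the edges from $\bm L$ to $\bm X$. Line 7 finds $\mathcal P_i$ by Theorem~\ref{thm:read}(ii), and line 8 finds row $i$ of $\bm A$ by Theorem~\ref{thm:edges}. The nonzero entries of $\bm A$ are the edges among $\bm L$.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:CGH}}
\label{app:CGH}

\subsection{The pairwise subroutine}
\label{app:sub}
The subroutine is due to Schkoda et al.~\cite[Theorems~3 and~4, Lemma~5]{Schkoda2024}; we include an argument for completeness. Let $(Y,Z)$ have $r$ slopes. For $0\le h<n$, \eqref{eq:cum} shows that the joint cumulant of $n-h$ copies of $Y$ and $h$ copies of $Z$ is
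\begin{equation}
\label{eq:prony}
\gamma^{(n)}_h=\sum_s s^h\,\cum^{(n)}(Y^{[s]}).
\end{equation}
Let $\bm H$ have the rows $(\gamma^{(n)}_h,\dots,\gamma^{(n)}_{h+k_1-1})$ for $k_1\le n\le k_2$ and $0\le h\le n-k_1$, where $k_2$ is large enough to give at least $k_1$ rows. Then $\bm H=\bm F\bm Q$, where $\bm F$ has entry $s^h\cum^{(n)}(Y^{[s]})$ in row $(n,h)$ and column $s$, and $\bm Q$ is the $r\times k_1$ Vandermonde matrix of the slopes.

For generic cumulants, $\rank\bm H=\min(r,k_1)$. The numbers $\cum^{(n)}(Y^{[s]})$ are linearly independent linear functions of the disturbance cumulants, so it suffices to give them one set of values with this rank. Assign $\min(r,k_1)$ slopes to the orders, at most $n-k_1+1$ to order $n$. Use the value one when $s$ is assigned to $n$, and zero otherwise. The nonzero columns of $\bm F$ then form a block diagonal matrix with Vandermonde blocks of full column rank, and the corresponding rows of $\bm Q$ are independent.

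Thus $r$ is found by raising $k_1$ until $\bm H$ has a nonzero kernel. For $k_1=r+1$, this kernel equals that of $\bm Q$ and is spanned by the coefficient vector of $\prod_s(t-s)$, which gives the slopes. If $r\le3$, the Vandermonde system \eqref{eq:prony} with $n=3$ gives the weights. The proof below shows that weights are needed only in this case.

\subsection{The proof of Theorem~\ref{thm:CGH}}
We use the Darmois--Skitovich theorem \cite{Darmois1953,Skitovich1953}: two linear forms in independent non-Gaussian variables are independent if and only if no variable has a nonzero coefficient in both. Together with \eqref{eq:cum} and A5, it gives
\begin{equation}
\label{eq:rho}
\rho(Y,Z)=y_V/z_V
\end{equation}
whenever $z_V\neq0$ and no disturbance other than $u_V$ is common to $Y$ and $Z$.

We assume the following two conditions.
\begin{enumerate}[label=(G\arabic*),itemsep=0pt,leftmargin=3.2em]
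\item If $X_i$ is a root and $X_{i'}$ is another member of its cluster, the terms in $\epsilon_{\pi(i)}$ and $e_i$ have different slopes in $(X_i,X_{i'})$.
\item The subroutine succeeds on each pair to which it is applied, and sums of different sets of terms of any $Y_i$ have different weights.
\end{enumerate}
Condition (G1) is generic because only the first of the two slopes varies with $\lambda_{i'\pi(i)}$. Every value of $\rho$ below is given by \eqref{eq:rho}. For fixed edge coefficients, the forms that occur therefore belong to a finite family that does not depend on the cumulants. So (G2) excludes only finitely many proper algebraic sets of cumulants.

\begin{proof}
\emph{Step 1.} The nonzero slopes of $(X_i,X_j)$ are the reciprocals of those of $(X_j,X_i)$. By \eqref{eq:faith}, zero is a slope of $(X_i,X_j)$ if and only if $X_i\notin\Anc(X_j)$. Hence the ancestral relationships are found correctly.

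Next let $X_i$ and $X_j$ be dependent and lie in different clusters. One of their latent parents, say $L$, is not an ancestor of the other, so exactly one of $X_i$ and $X_j$ descends from $L$. By A2, a third variable $X_l$ descends from $L$. A nonzero combination of $X_i$ and $X_j$ that is independent of $X_l$ omits $u_L$, so it is a multiple of one of them. However, $X_i$ and $X_j$ have a common ancestor, which lies in $\An(L)$ by A3 and \eqref{eq:latanc}, so both depend on $X_l$. Thus the Triad constraint fails. It follows that every block lies within a cluster. Every block also contains the observed ancestors of its members, and hence a root.

\emph{Step 2.} We show by induction that the removed sets are true clusters, that they are removed in a causal order $L_1,L_2,\dots$, and that, in the scale \eqref{eq:roots}, entry $h$ of $\mathcal Y$ is
\begin{equation}
\label{eq:list}
\epsilon_h+(\text{a linear combination of }e_1,\dots,e_h).
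\end{equation}
Let $\mathcal D$ be the set of latent variables removed so far. Let $X_i$ be a remaining representative with latent parent $L$, and put $\mathcal R=\An(L)\setminus\mathcal D$. The only disturbance that $X_i$ can share with \eqref{eq:list} is $\epsilon_h$. By \eqref{eq:rho},
\[
Y_i=P+e_i+N,
\]
where $P$ is the sum of the terms of $X_i$ that belong to $\mathcal R$, and $N$ is a combination of the errors $e_h$ of the representatives chosen earlier. By A3, these errors occur in no remaining variable. This has two consequences.
\begin{itemize}[itemsep=0pt]
\item For another remaining representative $X_j$, the disturbances common to $Y_i$ and $X_j$ are those of $\mathcal R\cap\An(L_{\pi(j)})$.
\item The shared parts of $(Y_i,X_{i'})$ are $P$ and possibly $e_i$. This follows from (G1), since latent disturbances enter $X_{i'}$ only through a nonzero multiple of $L$. In particular, this pair has at most three slopes.
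\end{itemize}

We claim that the block passes if and only if $\mathcal R=\{L\}$. If $\mathcal R=\{L\}$, it passes with $w$ equal to the weight of $P$. Suppose that it passes and that the first member $L'$ of $\mathcal R$ in a causal order is not $L$. Apply (a) to a representative in the cluster of $L'$. It shows that $w$ is the weight of the single term of $P$ that belongs to $L'$. If $X_{i'}$ exists, then by (b), $w$ is also the weight of $P$ or of $e_i$. If it does not, then by A2 another remaining representative descends from $L$, and by (a), $w$ is also the weight of $P$. Either case contradicts (G2), and the claim follows.

By the claim, some block passes. For the chosen block, $P$ is a multiple of $u_L$, so $Y_i$ has the form \eqref{eq:list}. Another remaining representative $X_j$ depends on $Y_i$ exactly when $L\in\An(L_{\pi(j)})$. If its block also passes, this means that $L_{\pi(j)}=L$. Conversely, all blocks in the cluster of $L$ pass. The merged set is therefore the cluster of $L$, and the recorded ancestral relationships are correct. This completes the induction.

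\emph{Step 3.} Suppose that $\hat a_{ig}=a_{ig}$ for $h<g<i$. If $L_h\notin\Anc(L_i)$, then $\hat a_{ih}=0=a_{ih}$. Otherwise, consider
\[
X_i-\sum_{h<g<i}a_{ig}X_g=\sum_{g\le h}a_{ig}L_g+\epsilon_i+e_i-\sum_{h<g<i}a_{ig}e_g .
\]
This form can share only $\epsilon_h$ with \eqref{eq:list}, and the coefficient of $\epsilon_h$ in it is $a_{ih}$. By \eqref{eq:rho}, $\hat a_{ih}=a_{ih}$.
\end{proof}

\end{document}
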